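# Complete Attrition among Three or More Asymmetric Players under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player war of attrition driven by a linear diffusion, the equilibrium in which the players concede at absolutely continuous rates and dissipate all rents disappears once their stand-alone exit thresholds differ. We ask whether this remains true with $N\ge3$ players, when the first concession ends the game and a player's prize may depend on who concedes. We consider games with locally Lipschitz data in which positive concession rates can make all players indifferent. For $N\ge4$, we also take the normalized prize matrix to be close to that of identical players. The answer turns on Kolmogorov's cycle criterion. If prizes are positive and satisfy it throughout, a conservation law rules out complete rent dissipation at every state above the stopping regions, unless all thresholds coincide. Suppose instead that prizes are positive but violate it at the common threshold of a reference game. Then every nearby game that meets a condition at low states has a Markov-perfect equilibrium in which all players concede at absolutely continuous rates below a layer of width $O(\varepsilon)$, where $\varepsilon$ is the spread of the thresholds. Within the layer, the players take turns randomizing at infinitely many points. We apply the result to exit from a triopoly with close but distinct liquidation values.

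## 1 Introduction

The best-known prediction of the war of attrition is that contestants randomize so as to waste the whole value of the prize. When payoffs follow a diffusion, this prediction appears fragile. Georgiadis, Kim, and Kwon (2022) show that duopolists with different liquidation values cannot concede at absolutely continuous rates in a Markov-perfect equilibrium (MPE). Décamps, Gensbittel, and Mariotti (2022, henceforth DGM) identify what takes their place. If the two players have different stand-alone exit thresholds, then, above their stopping regions, they can only randomize at isolated points, according to the local time of the diffusion. The key step is that these points cannot accumulate inside the state space.

This paper asks whether that step survives the arrival of a third player. The question is not merely technical. At an accumulation point, the rents of the randomizing players vanish to first order, and no trace of their different thresholds remains. Absolutely continuous randomization can then start there, as if the players were symmetric.

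To answer it, we study the $N$-player version of DGM's model in which one concession ends the game. The new feature is that the prize $P^{ij}$ that player $i$ receives when $j$ concedes may depend on $j$. The decisive condition is Kolmogorov's criterion,
$$P^{ij}P^{jk}P^{ki}=P^{ji}P^{kj}P^{ik}\quad\text{for all distinct }i,j,k.\tag{1}$$
It is vacuous with two players, and holds if nobody cares who concedes. With three or more players, it generically fails.

Our first main result, Theorem 1, extends the fragility of attrition to $N$ players under (1). It concerns states at which prizes are positive and all players can be made indifferent. It also uses a spectral condition, which is automatic if $N\le3$ or if prizes do not depend on who concedes. Under these hypotheses, the players' rents cannot all vanish at a state above the stopping regions unless their thresholds coincide. The reason is that an energy is conserved along the state space, up to a controlled error.

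Our second main result, Theorem 2, reverses this conclusion when (1) fails. Start from a game with a common threshold at which prizes are positive, all players can be made indifferent, and (1) is violated. Every nearby game that meets a condition at low states then has an MPE in which all players randomize with absolutely continuous intensities. The asymmetry is absorbed by a *cascade*, that is, an infinite sequence of randomization points, used by the players in turn, that accumulate geometrically. For $N=3$, this holds for every such prize matrix. For $N\ge4$, it holds for those that are close, after normalization, to the matrix of identical players, however small the violation of (1). Complete attrition thus occurs on an open set of parameters for every $N\ge3$.

As an illustration, we add a third firm to DGM's duopoly. Suppose that liquidation values are close but distinct, and that the continuation duopolies are resolved by a cyclic convention. There is then an equilibrium in which all three firms exit at positive rates, and are worth exactly their liquidation values, over an interval that does not shrink with the asymmetry.

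### Related Literature

Mixed equilibria of deterministic two-player wars of attrition are characterized by Hendricks, Weiss, and Wilson (1988). Under diffusion uncertainty, Murto (2004) studies pure equilibria and Steg (2015) symmetric mixed ones. The closest papers are Georgiadis, Kim, and Kwon (2022) and DGM, whose model and strategies we use. Décamps, Gensbittel, and Mariotti (2024) and Christensen and Schultz (2024) prove general existence theorems for two players. Christensen and Oliú (2026) combine absolutely continuous and local-time stopping in multiplayer preemption games with symmetric players.

Wars of attrition among $N$ players that end with one exit are studied, without payoff uncertainty, by Kambe (2019) and Wang (2022). Wang notes that a completely mixed stationary equilibrium may fail to exist if $N\ge3$, and allows prizes to depend on who exits. Our balance condition is the pointwise version of the existence of that equilibrium. Cyclic randomization among three players goes back to Flesch, Thuijsman, and Vrieze (1997), where the cycle runs over time and not over states.

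The cascade resembles the chattering found by Fuller (1960) in optimal control. As in that literature (Zelikin and Borisov (1994)), we first solve a scale-invariant limit problem and then perturb it. We know of no earlier result relating (1) to the robustness of attrition.

Section 2 sets out the model, and Section 3 reduces equilibrium to a variational system. Section 4 explains the cascade informally. Section 5 contains the theorems. All proofs are in Appendices A–C.

## 2 The Model

### 2.1 A War of Attrition among $N$ Players

Market conditions follow
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$$
on an interval $\mathcal I=(\alpha,\beta)$ with natural endpoints, where $\sigma>0$. Let $\mathcal L$ be the generator and $r>0$ the discount rate. Let $\psi$ and $\phi$ be the increasing and decreasing positive fundamental solutions of $\mathcal Lu=ru$.

Each player $i$ observes $X$ and chooses a concession time $\tau^i$. Write $\tau^{-i}=\min_{j\ne i}\tau^j$, and let $\iota$ be the rival who attains this minimum, with ties broken by any fixed rule. Player $i$'s payoff is
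$$\mathbf E_x\Big[1_{\{\tau^i\le\tau^{-i}\}}e^{-r\tau^i}R^i(X_{\tau^i})+1_{\{\tau^i>\tau^{-i}\}}e^{-r\tau^{-i}}G^{i\iota}(X_{\tau^{-i}})\Big],\tag{2}$$
where the integrand is zero if nobody ever concedes. Players' indices are read modulo $N$.

### 2.2 Technical Assumptions

Define player $i$'s stand-alone value $V_{R^i}(x)=\sup_\tau\mathbf E_x[e^{-r\tau}R^i(X_\tau)]$ and his flow cost of waiting $f^i=rR^i-\mathcal LR^i$. Every game below satisfies the following assumptions.

**A1** For $h\in\{R^i,G^{ij}\}$ and $x\in\mathcal I$, $\mathbf E_x[\sup_te^{-rt}|h(X_t)|]<\infty$ and $e^{-rt}h(X_t)\to0$ almost surely.

**A2** $R^i$ is $\mathcal C^2$ and somewhere positive. For some $x^i_0\in\mathcal I$, $f^i>0$ on $(\alpha,x_0^i)$ and $f^i<0$ on $(x_0^i,\beta)$.

**A3** $G^{ij}\ge V_{R^i}$ for $j\ne i$.

**A4** $b$, $\sigma$, $R^{i\prime\prime}$, and $G^{ij}$ are locally Lipschitz.

As in DGM (Section 2.2), there is a *stand-alone threshold* $x_{R^i}<x_0^i$. Below it, $V_{R^i}=R^i$. Above it, $V_{R^i}$ is a multiple of $\phi$ and exceeds $R^i$. Smooth fit holds at $x_{R^i}$.

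**Prizes.** The *prize matrix* $P$ has entries $P^{ij}=G^{ij}-R^i$ for $j\ne i$, and $P^{ii}=0$. Concession rates $\lambda=(\lambda^j)$ compensate every player for waiting if $P\lambda=f$.

**Definition 1.** A state $x$ is *balanced* if $P(x)$ is invertible and $\lambda(x)=P(x)^{-1}f(x)$ has positive entries. It is *strictly balanced* if, in addition, $P^{ij}(x)>0$ for all $i\ne j$.

At a balanced state, all $f^i$ are positive. The *share matrix*
$$\Pi_{ij}=P^{ij}\lambda^j/f^i$$
records the fraction of $i$'s compensation that comes from $j$. It is stochastic, with zero diagonal. For identical players it equals the matrix $\Pi^0$ whose off-diagonal entries are $1/(N-1)$.

At a strictly balanced state, $\Pi$ has a unique invariant distribution $\pi$. It is *reversible* if $\pi_i\Pi_{ij}=\pi_j\Pi_{ji}$ for all $i,j$. This is equivalent to (1); see Kelly (1979, Section 1.5).

Our constructions also need the game to be well behaved at low states.

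**Definition 2.** The game is *balanced below* $x$ if there is $s\in[\alpha,x)$ such that:

1. every state in $(s,x]$ is balanced;
2. if $s>\alpha$, there is a player $k$ such that $P^{ik}=0$ on $(\alpha,s]$ for all $i$, and $\lambda^j$ is bounded near $s$ for all $j\ne k$.

### 2.3 A Running Example: Exit in Triopoly

Let $dX_t=bX_t\,dt+\sigma X_t\,dW_t$ on $(0,\infty)$, with $b<r$, and write $E(x)=x/(r-b)$. A firm earns the flow $X_t$ in triopoly, $m_DX_t$ in duopoly, and $m_MX_t$ in monopoly, where $1<m_D<m_M$. Firm $i$ has liquidation value $l^i>0$. Net of $E$, conceding pays $R^i=l^i-E$. Hence $f^i(x)=rl^i-x$ and $x_{R^i}=\gamma l^i$ for a constant $\gamma\in(0,r)$.

Let $V_D^i$ and $V^i_M$ be the values of a firm that earns $m_DX_t$ or $m_MX_t$ until it chooses to exit. The corresponding thresholds are $\gamma l^i/m_D$ and $\gamma l^i/m_M$.

In the duopoly formed by $i$ and $i-1$, we let $i-1$ exit at its threshold $\gamma l^{i-1}/m_D$, while $i$ waits. Call $D^i$ the resulting value of firm $i$. Then
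$$G^{i,i+1}=D^i-E,\qquad G^{i,i-1}=V^i_D-E.$$
For close liquidation values, these continuations are MPEs and A1–A4 hold, as we check in Appendix C. We do not impose Murto's (2004) refinement on the continuations.

## 3 Mixed Strategies and Equilibrium Concept

### 3.1 Markov-Perfect Equilibrium

Following DGM (Theorem 1), a Markov strategy is a pair $(\mu^i,S^i)$, where $S^i\subset\mathcal I$ is closed and $\mu^i$ is a Radon measure on $\mathcal I\setminus S^i$. Given the path of $X$, the probability that player $i$ has not conceded by time $t$ is
$$1_{\{t<\tau_{S^i}\}}e^{-A^i_t},\qquad A^i_t=\int L^q_t\,\mu^i(dq).$$
Here $L^q$ is the semimartingale local time at $q$, and $\tau_{S^i}$ is the hitting time of $S^i$. The players randomize independently.

A profile of Markov strategies is an MPE if, from every initial state, no player gains by switching to any stopping time. By Fubini's theorem, randomized deviations are then unprofitable too. Let $J^i$ be the equilibrium payoff, and let $s=\sup\bigcup_iS^i$, with $\sup\emptyset=\alpha$.

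**Definition 3.** An MPE displays *complete attrition* at $x$ if $x>s$ and $J^i(x)=R^i(x)$ for all $i$.

By Lemma 1 below, this is the case at every $x>s$ that belongs to the supports of all the $\mu^i$.

### 3.2 The Variational System

We use the change of variable of Dayanik and Karatzas (2003). Let $y=\zeta(x)=\phi(x)/\psi(x)$ and $\hat h=(h/\psi)\circ\zeta^{-1}$. The map $\zeta$ is decreasing onto $(0,\infty)$, and $\widehat{\phi}(y)=y$. Put
$$z_i=\zeta(x_{R^i}),\qquad\kappa_i=-\hat R^{i\prime\prime},\qquad g_{ij}=\hat P^{ij},\qquad v_i=\hat J^i-\hat R^i.$$
Let $m_j$ be the image under $\zeta$ of $2\mu^j/|\zeta'|$, and let $m=\sum_jm_j$.

We have $\kappa_i\circ\zeta=2f^i/(\sigma^2\psi\zeta'^2)$, so $\kappa_i$ and $g_{ij}$ are locally Lipschitz. At balanced states, set $\ell=g^{-1}\kappa$. Then $\Pi_{ij}=g_{ij}\ell_j/\kappa_i$, and $m_j=\ell_j\,dy$ corresponds to $\mu^j=\lambda^j\sigma^{-2}dx$, that is, to conceding at rate $\lambda^j$.

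The function $\hat V_{R^i}$ is concave. On $(0,z_i]$, it is the tangent to $\hat R^i$ at $z_i$, which passes through the origin. Thus a line through the origin that lies above $\hat R^i$ at $z_i$ does so everywhere. The tangent to $\hat R^i$ at $y$ has intercept
$$W_i(y)=\int_{z_i}^yu\,\kappa_i(u)\,du.\tag{3}$$
Over the interval where $\kappa_i>0$, this vanishes only at $z_i$.

**Lemma 1.** *In any MPE, $J^i\ge V_{R^i}$, and $\hat J^i$ is proportional to $y$ near $0$. On $(0,\zeta(s))$, the $v_i$ are continuous and satisfy*
$$v_i''=\kappa_i\,dy-\sum_{j\ne i}(g_{ij}-v_i)\,m_j,\qquad v_i\ge0,\qquad v_i=0\text{ on }\operatorname{supp}m_i.\tag{4}$$

**Lemma 2.** *Let the game be balanced below $\bar x$, with $s$ and $k$ as in Definition 2, and let $\bar y=\zeta(\bar x)$. Suppose that continuous functions $v_i$ and finite measures $m_i$ solve (4) on $(0,\bar y)$. Suppose also that:*

- *near $0$, $m_i$ vanishes and $\hat R^i+v_i$ is proportional to $y$;*
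- *$v_i(\bar y-)=v_i'(\bar y-)=0$.*

*Extend $v_i$ by $0$, and extend $m_i$ by $\ell_i\,dy$ on $[\bar y,\zeta(s))$. Let all stopping sets be empty, except that $S^k=(\alpha,s]$ if $s>\alpha$. This profile is an MPE, with $\hat J^i=\hat R^i+v_i$.*

## 4 MPEs with Cascades: Heuristics

### 4.1 The Regular MPE

Suppose that all stand-alone thresholds equal $x^*$ and that the game is balanced below $x^*$. Lemma 2 applies with $\bar x=x^*$ and $m=0$ on $(0,\bar y)$. It gives the *regular MPE*, in which each player concedes at rate $\lambda^i$ on $(s,x^*]$ and earns $V_{R^i}$.

If the thresholds differ, we must instead find a solution of (4) that brings all the $v_i$ and $v_i'$ to zero at one point.

### 4.2 A Cascade with Three Players

Let player $n$ modulo $N$ randomize at $y_n$, where $y_0<y_1<\cdots$. On a small interval, $\kappa$ and $g$ are almost constant, and $v_i$ is negligible against $g_{ij}$. Dividing $v_i$ by $\kappa_i$ and $m_j$ by $\ell_j$ suggests the *limit system*
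$$u_i''=dy-\sum_n\Pi_{in}a_n\delta_{y_n},\qquad u_n(y_n)=u_n'(y_n)=0.\tag{5}$$

Take $N=3$ and let $d_n=y_{n+1}-y_n$. Between two successive double zeros, $u_i''$ must annihilate affine functions. This determines the two kinks of $u_i$ there. At $y_n$, the slopes of $u_{n+1}$ and $u_{n-1}$ must drop by, respectively,
$$K_n^+=\frac{(d_{n-1}+d_n)^2-d_{n-2}^2}{2d_{n-1}},\qquad K_n^-=\frac{(d_{n-1}+d_n)^2-d_{n+1}^2}{2d_n}.\tag{6}$$
A single atom produces both kinks, so we need
$$K_n^+/K_n^-=\theta_n\equiv\Pi_{n+1,n}/\Pi_{n-1,n}.\tag{7}$$
Criterion (1) says that $\theta_1\theta_2\theta_3=1$. If all the $\theta_n$ equal $\theta$, then $d_n=\rho^n$ solves (7) when
$$\theta=\frac{\rho^2+\rho-1}{\rho(1+\rho-\rho^2)}.\tag{8}$$
For $\theta=1$, this gives equally spaced points. For $\theta<1$, there is a root $\rho\in((\sqrt5-1)/2,1)$, and the points accumulate. For $\theta>1$, we reverse the order of play.

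It remains to match the stand-alone thresholds. A cascade can be translated, rescaled, and started at any of its points with any fraction of the corresponding atom. We show that these three parameters suffice to match the three thresholds.

## 5 Main Results

### 5.1 Reversible Prizes

The states of complete attrition lie below $\min_ix_{R^i}$ and form a closed subset of $(s,\beta)$. If there is one, there is therefore a highest one.

**Theorem 1.** *Let $N\ge2$, and let $\bar x$ be the highest state at which an MPE displays complete attrition. Suppose that $\bar x$ is strictly balanced, that (1) holds near $\bar x$, and that $\Pi(\bar x)$ has $N-1$ negative eigenvalues. Then $x_{R^1}=\dots=x_{R^N}=\bar x$.*

Given the other hypotheses, the eigenvalue condition is automatic in each of the following cases.

- **$N\le3$.** For $N=2$, the eigenvalues are $\pm1$. For $N=3$, they are real, the trace is zero, and the determinant is positive.
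- **$G^{ij}$ does not depend on $j$.** Then $\Pi$ is similar to $D(\mathbf 1\mathbf 1^\top-I)D$ for a positive diagonal matrix $D$, and Sylvester's law of inertia applies.
- **$\Pi(\bar x)$ is close to $\Pi^0$.**

In these cases, if the relevant states are strictly balanced and satisfy (1), the slightest difference in thresholds eliminates complete attrition.

### 5.2 Nonreversible Prizes

Fix a reference game in which all stand-alone thresholds equal $x^*$, a compact neighborhood $I$ of $x^*$, and a constant $K$. A *perturbation* is a game with the same diffusion and discount rate, in which $R^{i\prime\prime}$ and $G^{ij}$ are $K$-Lipschitz on $I$. Its distance to the reference game is measured in $\mathcal C^2(I)$ for the $R^i$, and in $\mathcal C^0(I)$ for the $G^{ij}$.

Let $\mathcal S_N$ be the set of stochastic matrices with zero diagonal and positive off-diagonal entries.

**Theorem 2.** *For each $N\ge3$, there is a neighborhood $\mathcal P_N$ of $\Pi^0$ in $\mathcal S_N$, with $\mathcal P_3=\mathcal S_3$, for which the following holds. Suppose that, in the reference game, $x^*$ is strictly balanced, $\Pi(x^*)\in\mathcal P_N$, and (1) fails at $x^*$.*

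*Then there are $C>0$ and $\nu\in(0,1)$ such that every sufficiently close perturbation that is balanced below $x^*$, and in which $\varepsilon=\max_ix_{R^i}-\min_ix_{R^i}>0$, has an MPE with the stopping sets of Lemma 2 and, after relabeling the players,*
$$\mu^i=\sum_{n\ge0,\ n\equiv i}\eta_n\delta_{q_n}+1_{(s,\bar x]}\frac{\lambda^i}{\sigma^2}\,dx.$$
*Moreover:*

1. *$q_0$ is the stand-alone threshold of the player who randomizes there, and $q_n$ decreases strictly to $\bar x>s$. We have $q_n-\bar x\le C\varepsilon\nu^n$ and $0<\eta_n\le C\varepsilon\nu^n$.*
2. *Attrition is complete on $(s,\bar x]$, and $0\le J^i-V_{R^i}\le C\varepsilon^2$ on $\mathcal I$.*
3. *From any $x\ge\bar x$, the probability of a concession before $X$ reaches $\bar x$ is at most $C\varepsilon^2$.*

Thus the regular MPE is robust in these games. With three players, there is no way to reach it using finitely many atoms.

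**Proposition 1.** *Let $N=3$, and suppose that the stand-alone thresholds are not all equal. If the highest state $\bar x$ of complete attrition in an MPE is strictly balanced, then atoms of $\mu^1+\mu^2+\mu^3$ accumulate at $\bar x$ from above.*

### 5.3 Applications

**Corollary 1.** *In the running example, fix $b<r$, $\sigma>0$, $1<m_D<m_M$, and $l>0$. If $l^1,l^2,l^3$ are distinct and close enough to $l$, there is an MPE as in Theorem 2, with $s=\gamma\max_il^i/m_M$. On $(s,\bar x]$, every firm exits at a positive rate and is worth its liquidation value.*

In DGM's asymmetric duopoly, the firms' values move in opposite directions over the attrition region. In Corollary 1, they are all constant below the thin layer that contains the cascade.

For general $N$, keep $X$ and $R^i=l^i-E$ as in the example, and let the $G^{ij}>l^i$ be constants. The survivors then stay forever, and firm $i$ collects a lump sum $G^{ij}$ when $j$ leaves.

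**Corollary 2.** *Let $N\ge3$ and $G>l>0$. There is a neighborhood of the parameters $l^i=l$, $G^{ij}=G$ within which the following hold.*

1. *If $G^{ij}$ does not depend on $j$ and the $l^i$ are not all equal, no MPE displays complete attrition at any state.*
2. *For a nonempty open set of parameters with distinct $l^i$, there is an MPE as in Theorem 2, with complete attrition on $(0,\bar x]$.*

**Remark.** Theorem 1 concerns complete attrition, and does not exclude absolutely continuous randomization by a proper subset of the players. Theorem 2 is local. We leave open the case of nonreversible matrices far from $\Pi^0$ when $N\ge4$, and the case in which (1) holds at $x^*$ but not nearby.

## Appendix A: Proofs for Section 3

Put $G^{ii}=R^i$. For a set $B$ of players, let $A^B=\sum_{j\in B}A^j$. Take a compact interval on which the $\mu^j$, $j\in B$, are finite, and a function $w$ such that $\hat w''$ is a finite signed measure there. If $\tau$ does not exceed the exit time $T$ from this interval, the Itô–Tanaka formula gives
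$$\mathbf E_x\Big[e^{-r\tau-A^B_\tau}w(X_\tau)+\sum_{j\in B}\int_0^\tau e^{-rt-A^B_t}G^{ij}(X_t)\,dA^j_t\Big]=w(x)+\mathbf E_x\Big[\int\!\!\int_0^\tau e^{-rt-A^B_t}dL_t^q\,\varrho(dq)\Big].\tag{A.1}$$
Here $\varrho$ is $\frac12\psi|\zeta'|$ times the image under $\zeta^{-1}$ of $\hat w''+\sum_{j\in B}(\hat G^{ij}-\hat w)m_j$.

**Proof of Lemma 1.** The process $e^{-rt}V_{R^i}(X_t)$, stopped on entering $(\alpha,x_{R^i}]$, is a uniformly integrable martingale. By A3, conceding at that time yields at least $V_{R^i}$. Hence $J^i\ge V_{R^i}$ and $S^i\subset(\alpha,x_{R^i}]$.

Fix a compact interval in $(s,\beta)$. On its image under $\zeta$, consider the linear equation
$$\hat w''=\sum_{j=1}^N(\hat w-\hat G^{ij})m_j,$$
with the boundary values of $\hat J^i$. A solution of the homogeneous problem is convex where positive and concave where negative, and so is zero. The Fredholm alternative thus provides a continuous solution $w$. Apply (A.1) with all players in $B$ and $\tau=T$. By the strong Markov property, $w=J^i$.

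Next, let player $i$ suspend his randomization until $T$, and resume it afterwards. His payoff is the left side of (A.1) with $w=J^i$, $\tau=T$, and $B$ the set of his rivals. The measure $\varrho$ then corresponds to $v_im_i\ge0$. The deviation is unprofitable, so $v_im_i=0$ inside the interval. This proves (4).

Finally, nobody concedes above $\max_ix_{R^i}$, so $J^i$ is a multiple of $\phi$ there. ∎

**Proof of Lemma 2.** Define $w^i$ by $\hat w^i=\hat R^i+v_i$. Since $g\ell=\kappa$ and there is no kink at $\bar y$, (4) holds on $(0,\zeta(s))$. Also, $|w^i|\le|R^i|+C$ for some constant $C$.

Fix the rivals' strategies. Let $\tilde J(\tau)$ be the payoff (2) of a stopping time $\tau$ when $R^i$ is replaced by $w^i$. It dominates the true payoff. Let $T_s$ be the hitting time of $(\alpha,s]$.

For $x>s$, apply (A.1) on compact intervals exhausting $(s,\beta)$. The integrand of (2) is left-continuous in $\tau^i$, including at infinity. Dominated convergence and A1 therefore give
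$$\tilde J(\tau\wedge T_s)=w^i(x).$$
This is trivially true for $x\le s$ as well.

If $s=\alpha$, then $T_s=\infty$. If $s>\alpha$ and $i\ne k$, the game ends at $T_s$ at the latest, and $G^{ik}=w^i$ on $(\alpha,s]$. In both cases, $\tilde J(\tau)=w^i(x)$ for all $\tau$.

For $i=k$, the rivals' measures are Radon on $\mathcal I$, so (A.1) applies on every compact interval. It holds with $\varrho=-1_{(\alpha,s]}f^k\sigma^{-2}dx\le0$. Hence $\tilde J(\tau)\le w^k(x)$, with equality if $\tau\le T_s$.

Each player's prescribed strategy concedes only where $w^i=R^i$, and that of $k$ concedes by time $T_s$. These strategies thus attain the bounds $w^i$. ∎

## Appendix B: The Limit System of Section 4

### B.1 Three Players

Let $\rho_n=d_n/d_{n-1}$. The ratio $H_n=K_n^+/K_n^-$ is a function of $(\rho_{n-1},\rho_n,\rho_{n+1})$. Let $\mathcal D$ be the set of positive 3-periodic sequences $\rho$ such that
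$$\chi\equiv\rho_1\rho_2\rho_3<1\quad\text{and}\quad d_{n-2}<d_{n-1}+d_n\ \text{ for all }n.$$
As $d_{n+3}=\chi d_n$, any three consecutive gaps then satisfy all three strict triangle inequalities. In particular, $K_n^\pm>0$.

Within this subsection, we abbreviate $(a,b,c,d)=(d_{n-2},d_{n-1},d_n,d_{n+1})$ and $e=b+c$.

**Lemma 3.** *The map $H=(H_1,H_2,H_3)$ is a local diffeomorphism on $\mathcal D$. Its image contains the vector $\theta$ of (7) for every $\Pi\in\mathcal S_3$ with $\theta_1\theta_2\theta_3<1$.*

**Proof.** *Step 1.* The derivatives of $\log H_n$ with respect to $\log\rho_{n-1}$, $\log\rho_n$, and $\log\rho_{n+1}$ are
$$\frac{2a^2}{e^2-a^2},\qquad B_n\equiv\frac ce\,\frac{e^2+a^2}{e^2-a^2}+\frac be\,\frac{e^2+d^2}{e^2-d^2},\qquad\frac{2d^2}{e^2-d^2}.\tag{B.1}$$
Let $t$ be a 3-periodic vector in the kernel, and put $\tau_n=(-1)^nd_{n-1}d_nt_n$. Then
$$B_n\tau_n=\frac{2ac}{e^2-a^2}\,\tau_{n-1}+\frac{2bd}{e^2-d^2}\,\tau_{n+1}.$$
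Since $e^2+a^2>2ae$ and $e^2+d^2>2de$, the coefficients on the right sum to less than $B_n$. Thus neither $\tau$ nor $-\tau$ has a positive local maximum. But $\tau_{n+3}=-\chi^2\tau_n$, so $\tau=0$. Hence $H$ is a local diffeomorphism.

*Step 2.* With $p_n=\Pi_{n,n+1}$, we have $\theta_n=(1-p_{n+1})/p_{n-1}$. The condition $\theta_1\theta_2\theta_3<1$ defines a half-space in the coordinates $\log(p_n/(1-p_n))$. The set $\mathcal W$ of vectors to be attained is therefore connected. On $\mathcal W$,
$$\frac1{\theta_n}+\theta_{n+1}=\frac{p_{n-1}}{1-p_{n+1}}+\frac{1-p_{n-1}}{p_n}>1.\tag{B.2}$$
The set $H(\mathcal D)\cap\mathcal W$ is nonempty by (8), and is open in $\mathcal W$ by Step 1. It remains to show that it is closed in $\mathcal W$.

Let $H(\rho^{(k)})\to\theta\in\mathcal W$. On $\mathcal D$,
$$H_n=\rho_n\,\frac{e^2-a^2}{e^2-\chi^2a^2}\le\rho_n.\tag{B.3}$$
Together with $\chi<1$, this shows that a subsequence of $\rho^{(k)}$ has a positive limit $\rho$.

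Suppose that $\chi=1$ at this limit. If $a<e$ at every $n$, then $\theta=\rho$, which contradicts $\theta_1\theta_2\theta_3<1$. If $a=b+c$ at some $n$, the inequality is strict at the other two indices. Then $\theta_{n+1}=a/c$ and $\theta_{n+2}=b/a$, so $1/\theta_{n+1}+\theta_{n+2}=1$. This contradicts (B.2).

Hence $\chi<1$. Now (B.3) and $\theta_n>0$ imply that $\rho\in\mathcal D$ and $H(\rho)=\theta$. ∎

Fix $\rho\in\mathcal D$, and normalize $d_0=1$ and $y_n=-\sum_{l\ge n}d_l$. For $u=n+p$ with $n\in\mathbb Z$ and $p\in[0,1]$, define $Z(u)\in\mathbb R^3$ by
$$Z_n=y_n,\qquad Z_{n+1}=y_{n+1}-(1-p)K_n^+,\qquad Z_{n-1}=y_{n-1}+pK_n^-.\tag{B.4}$$
These will be the stand-alone thresholds matched by starting the cascade at $y_n$, with a fraction $1-p$ of the atom. The curve $Z$ is continuous, because $K_n^-+K_{n+1}^+=y_{n+2}-y_{n-1}$. It satisfies $Z(u+3)=\chi Z(u)$.

**Lemma 4.** *The map $\Psi(h_0,h,u)=h_0\mathbf 1+hZ(u)$ is a local homeomorphism from $\mathbb R\times(0,\infty)\times\mathbb R$ onto $\mathbb R^3\setminus\mathbb R\mathbf 1$. It remains onto if $u$ is restricted to $[4,7]$.*

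**Proof.** For $u\in(n,n+1)$,
$$\det(\mathbf 1,Z,Z')=K_n^+K_n^-\Big(\frac{2bc}{e^2-a^2}+\frac{2bc}{e^2-d^2}-1\Big).$$
Both $a$ and $d$ exceed $|b-c|$, so each fraction exceeds $\frac12$. Thus $Z$ avoids the axis $\mathbb R\mathbf 1$, and its angle around this axis is strictly monotone. Since $Z(u+3)=\chi Z(u)$, the angle changes by a nonzero multiple of $2\pi$ over each period.

In cylindrical coordinates, the angle of $\Psi$ determines $u$ locally and continuously. The radius then determines $h$, and the height determines $h_0$. ∎

### B.2 Any Number of Players

Let $M=N-1$. We parametrize (5) by a sequence $(c_n)_{n\ge-N}$. For $l\ge-1$, let $C^l\in\mathbb R^N$ have coordinates $C^l_n=c_n$ for $l-M\le n\le l$. Put
$$Z^l=\Pi C^l,\qquad\text{and, for }l\ge0,\qquad a_l=c_l-c_{l-N},\quad y_l=Z^l_l=Z_l^{l-1}.$$
The $l$-th *piece* is $[y_l,y_{l+1}]$, where $y_{-1}=-\infty$. On it, set
$$u_i(y)=\tfrac12(y-Z_i^l)^2+h_i^l.$$
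Since $Z_i^l-Z_i^{l-1}=\Pi_{il}a_l$, all conditions on slopes in (5) hold. Continuity at $y_l$ reads
$$h_i^l-h_i^{l-1}=\Pi_{il}a_l\Big(y_l-\frac{Z_i^l+Z_i^{l-1}}2\Big).\tag{B.5}$$
For each $n\ge-N$, define the *heights* $h_n^l$, for $\max(n,-1)\le l\le n+M$, by solving (B.5) backward from $h_n^{n+M}=0$. The only equations left are $h_n^n=0$ for $n\ge0$. A height $h_i^l$ is *inner* if neither endpoint of piece $l$ is a randomization point of player $i$.

For $t\in\ell^\infty(\mathbb N)$, set $\Delta_0=1$ and $\Delta_{n+1}=e^{t_n}\Delta_n$. Let $c_n=\Delta_0+\dots+\Delta_n$ for $n\ge0$, and $c_n=0$ for $n<0$. Define
$$\mathcal F_\Pi(t)=(h_n^n/\Delta_n^2)_{n\ge0}.$$
Heights are quadratic forms in nearby differences of $c$. Each coordinate of $\mathcal F_\Pi$ is therefore one of finitely many polynomials in the entries of $\Pi$ and in $e^{\pm t_l}$, $|l-n|\le N$. In particular, $(\Pi,t)\mapsto\mathcal F_\Pi(t)\in\ell^\infty$ is smooth.

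**Lemma 5.** *If $\Pi$ is nonreversible and close enough to $\Pi^0$, the players can be labeled so that $\mathcal F_\Pi$ has a zero $t^\Pi$ with the following properties.*

1. *$D\mathcal F_\Pi(t^\Pi)$ is invertible on $\ell^\infty$.*
2. *The ratios $(y_{l+1}-y_l)/\Delta_l$, and $h_i^l/\Delta_{l+1}^2$ for inner heights, have a positive lower bound.*
3. *$\Delta_{n+N}/\Delta_n$ converges to some $\chi<1$.*

**Proof.** In Steps 1–3, $\Pi=\Pi^0$.

*Step 1: Reduction.* For $n<l\le n+M$, (B.5) becomes
$$2M^2(h_n^l-h_n^{l-1})=(c_{l-N}-c_n)^2-(c_l-c_n)^2.$$
Therefore
$$2M^2h_n^l=\sum_{j=n}^{n+M}(c_j-c_n)^2-\sum_{j=l-M}^l(c_j-c_n)^2,\tag{B.6}$$
and $h_n^n=0$ means that
$$\sum_{k=1}^M(c_{n+k}-c_n)^2=\sum_{k=1}^M(c_n-c_{n-k})^2.\tag{B.7}$$

*Step 2: A solution.* Consider the nondecreasing sequences that equal $0$ for $n<0$ and $1$ for $n>L$. For $0\le n\le L$, replace $c_n$ by the root $x$ of
$$\sum_{0<|k|\le M}(c_{n+k}-x)\,|c_{n+k}-x|=0.$$
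The root is continuous and nondecreasing in each datum, so this operation preserves the class. By Brouwer's theorem it has a fixed point, which solves (B.7) for $0\le n\le L$.

Let $\Phi_n=\sum_{i<n\le j\le i+M}(c_j-c_i)^2$. Equation (B.7) says that $\Phi_{n+1}=\Phi_n$. Rescale so that this positive constant is $1$. Then $\Delta_n=c_n-c_{n-1}\le1$. A diagonal limit as $L\to\infty$ solves (B.7) for all $n\ge0$, with $\Phi_n=1$.

Subtracting consecutive equations gives, for $n\ge1$,
$$\sum_{0<|l-n|\le M}w_{nl}(\Delta_l-\Delta_n)=0,\qquad w_{nl}=|c_l-c_n|+|c_{l-1}-c_{n-1}|\in[\Delta_l,2M].\tag{B.8}$$
Hence $\Delta_n\ge\Delta_l^2/(4M^2)$ whenever $|l-n|\le M$. Because $\Phi_n=1$, the largest of these $\Delta_l$ is bounded below. Also, $\Delta_0\ge\Delta_1$ by (B.7) at $n=0$. Thus $\inf_n\Delta_n>0$.

For large $n$, the weights in (B.8) are now bounded above and below. If $\Delta_{n_k}\to\limsup\Delta$, then $\Delta_{n_k+j}$ has the same limit for $|j|\le M$. The minimum principle between two such blocks of indices shows that $\Delta_n$ converges. Rescaling to $\Delta_0=1$, we obtain a zero $t^0$ of $\mathcal F_{\Pi^0}$, with $t_n^0\to0$.

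We next check property 2. First, $y_{l+1}-y_l\ge\Delta_l/M$. For $n\ge0$ and $l=n+p$ with $0<p<M$, consider the last sum in (B.6). It consists of the $p$ smallest terms on the left of (B.7) and the $M-p$ smallest terms on the right. The terms on the left are strictly increasing, so this sum is strictly less than the common value of the two sides. Hence $h_n^l>0$. For $n<0$, inner heights are positive directly from (B.6). The bounds are uniform, because $\Delta_n$ converges and the same argument applies to $c_n=n$.

*Step 3: Invertibility.* The operator $D\mathcal F_{\Pi^0}(t^0)$ is banded. Since $t_n^0\to0$, it differs by a compact operator from the Toeplitz operator obtained by linearizing at $c_n=n$. The symbol of the latter is
$$M^{-2}\sum_{k=1}^Mk\,\big|1+e^{\mathrm i\vartheta}+\dots+e^{\mathrm i(k-1)\vartheta}\big|^2\ge M^{-2}.$$
A Toeplitz operator with summable coefficients is invertible on $\ell^\infty(\mathbb N)$ if its symbol has no zeros and has winding number zero (Krein (1958)). Our operator is thus Fredholm of index zero, and it suffices to prove that it is injective.

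An element of the kernel induces a variation $\dot c_n=O(n^2)$ that vanishes for $n\le0$ and satisfies
$$\sum_{0<|l-n|\le M}|c_l-c_n|(\dot c_l-\dot c_n)=0,\qquad n\ge0.$$
By (B.7), $c$ satisfies the same equation. Hence $\varphi_n=\dot c_n/c_n$ is an average of the $\varphi_l$ with $l\ge0$ and $0<|l-n|\le M$. The weights are proportional to $|c_l-c_n|c_l$, so they all exceed some $\epsilon>0$.

Let $o_n$ be the oscillation of $\varphi$ on $\{0,\dots,n\}$. By the maximum principle, its extremes are attained among the last $M$ indices. Each of these indices puts weight at least $\epsilon$ on $n+1$. Therefore $o_n\le(1-\epsilon)o_{n+M}$. As $o_n=O(n)$, this forces $o_n=0$. Thus $\varphi=\varphi_0=0$.

The implicit function theorem now provides $t^\Pi$ near $t^0$, with properties 1 and 2, for every $\Pi$ near $\Pi^0$.

*Step 4: The limiting ratio.* Define $\mathcal F_\Pi$ in the same way for two-sided sequences. At $(\Pi^0,0)$, its derivative is convolution with the symbol above, which is invertible on $\ell^\infty(\mathbb Z)$ by Wiener's lemma. For $\Pi$ near $\Pi^0$, there is therefore a unique zero $t^*$ in a fixed small ball, and $t^*\to0$ as $\Pi\to\Pi^0$. By uniqueness, $t^*$ is $N$-periodic.

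Any coordinatewise limit of the shifts of $t^\Pi$ by large multiples of $N$ is a zero in this ball, and so equals $t^*$. Hence $\Delta_{n+N}/\Delta_n\to\chi\equiv\exp(t_1^*+\dots+t_N^*)$.

*Step 5: Contraction.* Let $F_{ij}=\pi_i\Pi_{ij}$ and $A=F-F^\top$. The matrix $A$ is nonzero, and its rows and columns sum to zero. Along the two-sided solution, normalized by $c_0=0$ and $\Delta_0=1$, define
$$\mathcal E^l=\sum_i\pi_i\Big[h_i^l+\tfrac12(Z_i^l)^2\Big]-\tfrac12\,C^l\cdot FC^l.$$
This is unchanged if a constant is added to $c$. By periodicity, $\mathcal E^N=\chi^2\mathcal E^0$. From (B.5) and $\pi\Pi=\pi$,
$$\mathcal E^l-\mathcal E^{l-1}=\pi_la_ly_l-\frac{a_l}2\sum_j(F_{lj}+F_{jl})C_j^l=\frac{a_l}2\sum_jA_{lj}C_j^l.$$
As $\Pi\to\Pi^0$, we have $a_l\to N$ and $C_j^l\to j-N1_{\{j>l\}}$ for $1\le j,l\le N$. Summing over one period gives
$$(\chi^2-1)\,\mathcal E^0=-\frac{N^2}2\sum_{1\le l<j\le N}A_{lj}+o\big(\max|A_{lj}|\big).\tag{B.9}$$
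The limit of $\mathcal E^0$ is positive. Indeed, at $\Pi^0$ the heights are nonnegative, and if $C^0$ is centered, then $-C^0\cdot FC^0=|C^0|^2/(NM)>0$.

Exchanging two adjacent players $i$ and $j$ changes the sum in (B.9) by $\pm2A_{ij}$. Reversing the order changes its sign. Some labeling therefore makes the sum at least $\max|A_{lj}|$. For this labeling, $\chi<1$. ∎

## Appendix C: Proofs for Section 5

**Lemma 6.** *Let (4) hold near $\bar y$, with $v(\bar y)=0$. Suppose that $\bar x=\zeta^{-1}(\bar y)$ is strictly balanced, that (1) holds near $\bar x$, and that $\Pi(\bar x)$ has $N-1$ negative eigenvalues. If $y_0\in\operatorname{supp}m$ is close enough to $\bar y$, on either side, then $v=0$ between $y_0$ and $\bar y$.*

**Proof.** Near $\bar y$, we have $v_i<g_{ij}$ for $j\ne i$, so $v_i''\le C\,dy$. Hence
$$0\le v_i(y+h)\le v_i(y)+hv_i'(y\pm)+Ch^2/2.$$
Both one-sided derivatives thus vanish at any zero of $v_i$, and they tend to zero as $y\to\bar y$. Taking $h=-v_i'(y\pm)/C$ gives $v_i'(y\pm)^2\le2Cv_i(y)$ near $\bar y$.

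The matrix $F_{ij}=\pi_i\Pi_{ij}$ is symmetric and Lipschitz in $y$, and $F\mathbf 1=\pi$. It has one positive and $N-1$ negative eigenvalues. Put
$$V=\sum_iv_i,\qquad p_i=\frac{\pi_iv_i'}{\kappa_i},\qquad\mathcal E=\sum_i\frac{\pi_iv_i}{\kappa_i}-\frac12\,p\cdot F^{-1}p.$$
With $\mathbf e_j$ the $j$-th basis vector, (4) gives
$$dp=F\Big(\mathbf 1\,dy-\sum_j\mathbf e_j\frac{m_j}{\ell_j}\Big)+O(|v'|)\,dy+O(V)\,m.$$
Apply the product rule for functions of bounded variation, using the mean $\bar p$ of the one-sided limits of $p$. The terms $\pm\sum_ip_i\,dy$ cancel. The terms $\bar p_jm_j/\ell_j$ vanish, because $v_j'=0$ on $\operatorname{supp}m_j$. Since $|v'|^2=O(V)$, we are left with
$$|d\mathcal E|\le CV\,(dy+m).\tag{C.1}$$

At a point of $\operatorname{supp}m_j$, the vector $\xi=F^{-1}p$ satisfies $\xi\cdot F\mathbf e_j=0$, on either side of the point. If $\xi\cdot F\xi$ were positive, $F$ would be negative definite on the $F$-orthogonal complement of $\xi$. This is impossible, because $\mathbf e_j\cdot F\mathbf e_j=0$. Hence $\mathcal E(y\pm)\ge cV(y)$ on $\operatorname{supp}m$, for some $c>0$.

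Let $O$ be the open interval between $y_0$ and $\bar y$, and let $V^*$ be the maximum of $V$ on its closure. As $V$ is convex on each gap of $\operatorname{supp}m$, this maximum is attained in $\operatorname{supp}m\cup\{\bar y\}$. Using $\mathcal E(\bar y\pm)=0$ and (C.1), we obtain
$$cV^*\le CV^*\big(|O|+m(O)\big).$$
The last factor tends to zero as $y_0\to\bar y$. Thus $V^*=0$. ∎

**Proof of Theorem 1.** Let $\bar y=\zeta(\bar x)$, the smallest common zero of the $v_i$. By Lemma 6, $\operatorname{supp}m$ does not accumulate at $\bar y$ from the left.

Suppose that $\operatorname{supp}m$ meets $(0,\bar y)$, and let $y_0$ be its largest point there. On $[y_0,\bar y]$, each $\hat J^i$ is the tangent to $\hat R^i$ at $\bar y$. Some $v_j$ vanishes at $y_0$, so $y_0\ge z_j$. But $\hat R^j$ is strictly concave on $[z_j,\infty)$, so it cannot meet this tangent at $y_0$.

Thus $m=0$ on $(0,\bar y)$, and all these tangents pass through the origin. By (3), $z_i=\bar y$ for every $i$. ∎

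**Proof of Theorem 2.** Stars denote values in the reference game at $y^*=\zeta(x^*)$. We write $o(1)$ for quantities that tend to zero, uniformly, with the distance to the reference game.

In close perturbations, a fixed neighborhood of $x^*$ is strictly balanced, and $s$ lies below it. We work in its image under $\zeta$, where each $\hat R^i$ is strictly concave. By (3), $z_i=y^*+o(1)$. Put $\underline z=\min_iz_i$. We may replace $\varepsilon$ by the comparable quantity $\max_iz_i-\underline z$.

We construct the data required by Lemma 2. Sequence spaces carry the product topology whenever the Schauder–Tychonoff theorem is applied.

**Case 1: $N=3$.**

*Step 1: Preliminaries.* Label the players so that $\theta_1^*\theta_2^*\theta_3^*<1$. Lemma 3 gives $\rho^*\in\mathcal D$ with $H(\rho^*)=\theta^*$. For the perturbed game and $\bar y$ near $y^*$, it also gives a solution $\rho(\bar y)$ of $H(\rho)=\theta(\bar y)$ that is continuous in $\bar y$ and close to $\rho^*$.

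Let $\mathcal M$ be the tridiagonal operator with coefficients (B.1) at $\rho^*$. It sends $(t_n)_{n\ge1}$ to a sequence indexed by $n\ge2$. In terms of $\Xi_l=(t_{3l+1},t_{3l+2})$, the equation $\mathcal Mt=\varphi$ reads $\Xi_{l+1}=T\Xi_l+\varphi^{(l)}$. Here $T$ is a constant invertible matrix, and $\varphi^{(l)}$ is linear in $(\varphi_{3l+2},\varphi_{3l+3},\varphi_{3l+4})$.

Choose $\nu<1$ such that $\nu^3>\rho_1^*\rho_2^*\rho_3^*$ and no eigenvalue of $T$ has modulus $\nu^3$. Let $P_<$ and $P_>$ be the spectral projections for moduli below and above $\nu^3$. The formula
$$\Xi_l=\sum_{j<l}T^{l-1-j}P_<\varphi^{(j)}-\sum_{j\ge l}T^{l-1-j}P_>\varphi^{(j)}$$
defines a right inverse $\mathcal Q$ of $\mathcal M$. It is bounded for the norm $\|t\|=\sup_n\nu^{-n}|t_n|$, and continuous on bounded sets for the product topology.

The vector $\omega=(z-\underline z\mathbf 1)/\varepsilon$ lies in a fixed compact subset of $\mathbb R^3\setminus\mathbb R\mathbf 1$. Apply Lemma 4 at $\rho^*$. There are finitely many closed balls, each carrying a continuous right inverse of $\Psi$ with $u\in[3,8]$, whose interiors cover this compact set. We can thus choose one of them, $\mathcal B$, that contains $\omega$ at a distance from its boundary that is bounded below.

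*Step 2: Candidates.* Fix a small $\epsilon_1>0$. Take $\xi=\Psi(h_0,h,u)\in\mathcal B$ and $\|t\|\le\epsilon_1$, and set
$$\bar y=\underline z+\varepsilon h_0,\qquad d_0=\varepsilon h,\qquad d_n=\rho_n(\bar y)e^{t_n}d_{n-1},\qquad y_n=\bar y-\sum_{l\ge n}d_l.$$
Then $\bar y-y_n\le C\varepsilon\nu^n$, and the triangle inequalities hold uniformly strictly.

For $i\in\{0,1,2\}$, define a continuous function $U_i$ that equals $\hat R^i$ outside $[y_i,\bar y]$. Within this interval, for $n\equiv i$, let it be the tangent to $\hat R^i$ at $y_n$ on the pieces adjacent to $y_n$, and affine on $[y_{n+1},y_{n+2}]$. Put $v_i=U_i-\hat R^i$.

On the tangent pieces, $v_i\ge0$ by concavity of $\hat R^i$. On $[y_{n+1},y_{n+2}]$, we have $v_i''=\kappa_i^*+o(1)$, and the endpoint values are $(\kappa_i^*+o(1))d_n^2/2$ and $(\kappa_i^*+o(1))d_{n+2}^2/2$. A nonpositive minimum there would force $d_n+d_{n+2}\le(1+o(1))d_{n+1}$, which is false. Hence $v_i\ge0$.

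At $y_n$, the slopes of $U_{n+1}$ and $U_{n-1}$ drop by
$$k_n^+=\frac1{d_{n-1}}\int_{y_{n-2}}^{y_{n+1}}(y-y_{n-1})\kappa_{n+1}\,dy,\qquad k_n^-=\frac1{d_n}\int_{y_{n-1}}^{y_{n+2}}(y_{n+1}-y)\kappa_{n-1}\,dy.$$
By the Lipschitz bounds, $k_n^\pm=\kappa_{n\pm1}(\bar y)K_n^\pm(1+O(\varepsilon\nu^n))>0$. So $U_i$ is concave, and $v_i(\bar y)=v_i'(\bar y)=0$.

An atom of $m_n$ at $y_n$ produces both kinks in (4) if
$$\frac{k_n^+}{(g_{n+1,n}-v_{n+1})(y_n)}=\frac{k_n^-}{(g_{n-1,n}-v_{n-1})(y_n)}.\tag{C.2}$$
Its mass is then the common value, which is positive and $O(\varepsilon\nu^n)$. For $n\ge2$, let $\mathcal R_n$ be the logarithm of the ratio of the left side to the right side. Then
$$\mathcal R_n=\log H_n(\rho(\bar y)e^t)-\log H_n(\rho(\bar y))+O(\varepsilon\nu^n),$$
and therefore
$$\|\mathcal R-\mathcal Mt\|\le C\epsilon_1^2+o(1).\tag{C.3}$$

*Step 3: Matching the thresholds.* Write $u=n+p$ with $p\in[0,1)$. Let $\Lambda_i$ be the supporting line of $U_i$ at $y_n$ with slope $(1-p)U_i'(y_n-)+pU_i'(y_n+)$. It depends continuously on $u$, because $U_i$ is affine on each piece. Its intercept is
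$$\Lambda_i(0)=W_i(y_n)+v_i(y_n)-y_n\big[(1-p)v_i'(y_n-)+pv_i'(y_n+)\big].$$
For $i=n$, $n+1$, and $n-1$, the bracket divided by $\kappa_i(\bar y)$ equals, respectively, $0$, $-d_n+(1-p)K_n^+$, and $d_{n-1}-pK_n^-$, up to $O(\varepsilon^2)$. By (3) and (B.4),
$$\mathcal A_i\equiv\frac{\Lambda_i(0)}{\varepsilon y^*\kappa_i^*}=\xi_i-\omega_i+O(\epsilon_1)+o(1).\tag{C.4}$$

Choose $\epsilon_1$ small, and then the perturbation close. By (C.3) and (C.4), the continuous map
$$(\xi,t)\mapsto\big(\xi-\mathcal A,\ \mathcal Q(\mathcal Mt-\mathcal R)\big)$$
sends the compact convex set $\mathcal B\times\{\|t\|\le\epsilon_1\}$ into itself. At a fixed point, $\mathcal A=0$ and $\mathcal R=0$.

Now replace $U_i$ by $\Lambda_i$ on $(0,y_n]$. Delete the atoms before $y_n$, and multiply the atom at $y_n$ by $1-p$. Each $\Lambda_i$ passes through the origin, and
$$\Lambda_i(z_i)\ge U_i(z_i)\ge\hat R^i(z_i),$$
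where $U_i$ is taken before the replacement. Hence $\Lambda_i\ge\hat R^i$ everywhere, and the hypotheses of Lemma 2 hold. Since $\Lambda_n$ is tangent to $\hat R^n$ at $y_n$, we also have $y_n=z_n$.

**Case 2: $N\ge4$.**

*Step 1: Candidates.* Let $\mathcal P_N$ be a neighborhood of $\Pi^0$, consisting of invertible matrices, on which Lemma 5 holds. Apply that lemma to the reference matrix $\Pi=\Pi(x^*)$. Choose $\epsilon_1$ so that, on the ball $\|t-t^\Pi\|_\infty\le\epsilon_1$:

- $\mathcal F_\Pi$ is injective, and its image contains a ball around $0$;
- property 2 of Lemma 5 holds uniformly;
- $\Delta_l\le C\nu^{l-n}\Delta_n$ for $l\ge n$, with $\nu<1$.

In the product topology, this ball is compact and $\mathcal F_\Pi$ is continuous on it. Its inverse is therefore continuous as well.

Fix a small $\epsilon_2>0$, and put $h=\varepsilon/\epsilon_2^2$. Take $t$ in the ball, $\varsigma\in[-\epsilon_2,\epsilon_2]^{\mathbb N}$, and $\xi\in[-\epsilon_2,\epsilon_2]^N$. Define $(c_n)_{n\ge0}$ from $t$ as before, but now let $C^{-1}=\xi$. This determines $a_n$, $y_n$, and $Z^l$. Give $m_n$ an atom of mass $h\ell_n^*a_n$ at
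$$Y_n=\underline z+h(y_n+\varsigma_n\Delta_n).$$
These masses are positive, and $Y_n$ increases strictly to $\bar y=\underline z+hc_\infty$.

Let $v_i$ solve the linear equation in (4) backward from $v_i(\bar y)=v_i'(\bar y)=0$. By Gronwall's inequality, $v_i=O(h^2)$ within distance $O(h)$ of $\bar y$. On bounded sets, $\tilde u_i(y)=v_i(\underline z+hy)/(h^2\kappa_i^*)$ thus satisfies
$$\tilde u_i''=(1+o(1))\,dy-\sum_n(\Pi_{in}+o(1))\,a_n\delta_{y_n+\varsigma_n\Delta_n}.$$
Integrate from $c_\infty$, using $\sum_{n>l}\Pi_{in}a_n=c_\infty-Z_i^l$ and the geometric decay of $\Delta$. On the $l$-th displaced piece, or on bounded parts of it if $l=-1$, we get
$$\tilde u_i'(y)=y-Z_i^l+o(1)\Delta_{l+1}.\tag{C.5}$$

*Step 2: The fixed point.* Let $\Lambda_i$ be the line that coincides with $\hat R^i+v_i$ on $(0,Y_0]$. From (C.5) and (3),
$$\begin{aligned}
\mathcal R'_n&\equiv\frac{v_n'(Y_n)}{h\kappa_n^*\Delta_n}=\varsigma_n+o(1),\\
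\mathcal R_n&\equiv\frac{v_n(Y_n)-v_n(Y_{n+N})}{h^2\kappa_n^*\Delta_n^2}=\mathcal F_\Pi(t)_n+O(\epsilon_2)+o(1),\\
\mathcal A_i&\equiv\frac{\Lambda_i(0)}{hy^*\kappa_i^*}=(\Pi\xi)_i-\frac{z_i-\underline z}h+o(1).
\end{aligned}$$
Note that $0\le(z_i-\underline z)/h\le\epsilon_2^2$. Choose $\epsilon_2$ small, and then the perturbation close. The map
$$(\varsigma,t,\xi)\mapsto\big(\varsigma-\mathcal R',\ \mathcal F_\Pi^{-1}(\mathcal F_\Pi(t)-\mathcal R),\ \xi-\Pi^{-1}\mathcal A\big)$$
then preserves its compact convex domain. It is continuous, because all tails decay uniformly. At a fixed point, $\mathcal R'$, $\mathcal R$, and $\mathcal A$ vanish. Thus every $\Lambda_i$ passes through the origin, and
$$v_n'(Y_n)=0,\qquad v_n(Y_n)=v_n(Y_{n+N})=\dots=v_n(\bar y)=0.$$

*Step 3: Nonnegativity.* Since $\Lambda_0$ is tangent to $\hat R^0$ at $Y_0$, we have $Y_0=z_0$ and $\Lambda_0\ge\hat R^0$. On bounded pieces adjacent to a randomization point of player $i$, $v_i\ge0$ by concavity of $\hat R^i$.

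On the other bounded pieces, integrate (C.5) from the next double zero of $\tilde u_i$. This shows that $\tilde u_i$ is within $(O(\epsilon_2)+o(1))\Delta_{l+1}^2$ of a parabola whose minimum is an inner height. It is therefore positive, by property 2. For $i\ne0$, the same estimate with $l=-1$ gives $\Lambda_i(z_i)>\hat R^i(z_i)$, so $\Lambda_i\ge\hat R^i$ everywhere. The hypotheses of Lemma 2 hold.

**Conclusion.** In both cases, Lemma 2 gives an MPE of the stated form that satisfies assertion 1, after reindexing.

From the first randomization point onward, $0\le\hat J^i-\hat V_{R^i}\le v_i\le C\varepsilon^2$. Before that point, $(\hat J^i-\hat V_{R^i})/y$ is nondecreasing, because $\hat J^i$ is proportional to $y$ and $\hat V_{R^i}$ is concave. Hence $J^i-V_{R^i}\le C\varepsilon^2\phi$ on $[q_0,\beta)$. This proves assertion 2.

Let $T$ be the hitting time of $\bar x$. The Green function formula gives $\mathbf E_x[L_T^q]\le C(q-\bar x)$ for all $x\ge\bar x$ and for $q>\bar x$ near $x^*$. The probability in assertion 3 is thus at most $\sum_n\eta_n\mathbf E_x[L_T^{q_n}]\le C\varepsilon^2$. ∎

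**Proof of Proposition 1.** Let $\bar y=\zeta(\bar x)$. The support of $m$ accumulates at $\bar y$ from the left. Otherwise, the last two paragraphs of the proof of Theorem 1 would show that the thresholds are equal. Suppose that it has no isolated point in a small left neighborhood of $\bar y$.

A support point there at which only one $v_j$ vanishes is isolated, because $v_j''=\kappa_j>0$ near it. So exactly two of the $v_i$, say $v_1$ and $v_2$, vanish at a given support point $y_0$ of this neighborhood. Let $[y_0,y_1]$, with $y_1\le\bar y$, be the maximal interval starting at $y_0$ on which $v_1=v_2=0$.

Suppose that $y_1<\bar y$. Then $v_3(y_1)>0$, and Lemma 6 applies at $y_1$ to the pair $\{1,2\}$. There is thus no support immediately to the right of $y_1$. By strict convexity, $v_1$ and $v_2$ are positive at the next support point. That point is isolated, a contradiction.

Hence $y_1=\bar y$. On $(y_0,\bar y)$, we have $m_3=0$, $m_2=(\kappa_1/g_{12})\,dy$, and $m_1=(\kappa_2/g_{21})\,dy$. Strict balance gives $\kappa_1/g_{12}>\ell_2$ and $\kappa_2/g_{21}>\ell_1$, while $\kappa_3=g_{31}\ell_1+g_{32}\ell_2$. So $v_3''<0$ just to the left of $\bar y$. This is incompatible with $v_3\ge0$ and $v_3(\bar y)=v_3'(\bar y)=0$.

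Isolated support points, which are atoms, therefore accumulate at $\bar y$. ∎

**Proof of Corollary 1.** Below $\gamma l^{i-1}/m_D$, we have $D^i=V_M^i\ge V_D^i$. Above it, $D^i=m_DE+B^i\phi$ for a constant $B^i$. Likewise, $V_D^i\le m_DE+B_D^i\phi$ everywhere, with equality above $\gamma l^i/m_D$. For equal liquidation values, $B^i>B_D^i$, and this persists for close ones.

Thus $D^i\ge V_D^i\ge l^i$. Waiting is therefore a best reply for $i$ in its duopoly with $i-1$, while $i-1$ solves its stand-alone problem. This proves that the continuations are MPEs and that A3 holds. A1, A2, and A4 follow from the explicit formulas and $b<r$.

In the reference game, where $l^i=l$, the matrix $P$ is circulant. Its entries are $P^+=D-l$ and $P^-=V_D-l$. On $(\gamma l/m_M,\gamma l]$, we have $P^+>P^-\ge0$ and $\lambda^i=f^i/(P^++P^-)>0$. At $x^*=\gamma l$, also $P^->0$. So $x^*$ is strictly balanced, and (1) fails there.

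For close $l^i$, balance persists on any given compact subinterval of $(\gamma l/m_M,x^*]$. On $(s,\gamma\min_il^i/m_D]$, we have $P^{i,i-1}=0$ and
$$\lambda^{i+1}=f^i/(V_M^i-l^i)>0.$$
Let $k-1$ be the firm with the highest liquidation value. Only $\lambda^k$ is unbounded near $s$, and $P^{ik}=0$ on $(0,s]$ for all $i$. The game is thus balanced below $x^*$, and Theorem 2 applies. Two rivals never exit simultaneously in this MPE, so the tie-breaking rule is immaterial. ∎

**Proof of Corollary 2.** A3 holds because $V_{R^i}\le l^i$. At the symmetric parameters,
$$\lambda^i(x)=\frac{rl-x}{(N-1)(G-l+E(x))}.$$
Fix $x_1\in(\gamma l,rl)$. By compactness of $[0,x_1]$, all states in $(0,x_1]$ are strictly balanced for nearby parameters. Assertion 1 follows from Theorem 1.

For assertion 2, take a reference game with $l^i=l$ and $G^{ij}=G$, except that $G^{12}$ is slightly larger. Then (1) fails at $x^*=\gamma l$, and $\Pi(x^*)\in\mathcal P_N$. Theorem 2 applies, with $s=0$, to all sufficiently close parameters with distinct $l^i$. ∎
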